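# A SHORT PROOF OF THE EXISTENCE OF OPTIMAL CONTROLS FOR SEMILINEAR ELLIPTIC EQUATIONS WITH NONLINEAR NEUMANN CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize $\int_\Omega(Ay^2+Byu+Cu^2)$, with $C<0$, over controls $a\le u\le b$. The state solves $-\Delta y=f(y)+u$, $\partial_\nu y=g(y)$, where $f,g\in C^1$, $f'\le-r_1<0$ and $g'\le0$. An elementary argument shows that an optimal control exists whenever $B<0$, and also when $B>0$ and a pair of sign conditions holds. This gives six of the eight cases of Luan's existence theorems, four of them under much weaker hypotheses. The other two cases are shown to be false as printed.

*2020 Mathematics Subject Classification.* Primary: 49J20; Secondary: 49J30, 35J66.

*Key words and phrases.* Nonconvex optimal control, semilinear elliptic equation, nonlinear Neumann condition, bang-bang control, comparison principle.

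## 1. Introduction

When a cost is concave in the control, minimizing sequences may oscillate and an optimal control need not exist. A common remedy is to solve a relaxed problem and then show that its solution is an ordinary control. Lou [6, 7] developed this approach for elliptic equations, and Luan [8] continued it. In [9, Theorems 2.1 and 2.2], Luan stated eight sufficient conditions for existence under a nonlinear Neumann condition. The proof there uses measure-valued controls, Moser iteration, $W^{2,p}$ estimates up to the boundary and the strong maximum principle. It is written out for the first case, and the other seven are said to be similar. We know of no other proof.

The proof given here needs none of those four tools. We replace $u^2$ by its chord over $[a,b]$ and minimize over ordinary controls. An explicit barrier bounds the states. One identity for the increment of the cost then shows that the minimizer takes only the values $a$ and $b$. When the coefficient $B$ of $yu$ is negative, a single argument covers four of Luan's cases and uses none of their inequalities. When $B>0$, the sign conditions (4) below cover two more. The remaining two cases cannot be proved as printed, and we give counterexamples to both.

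Several ingredients are borrowed. Passing to the convex envelope is classical [1], as is the method of sub- and supersolutions. The level-set argument for $B>0$ is that of Lou [7] and Luan [9]. Excluding intermediate control values by rapid oscillations is in the spirit of Kelley's test [4]. For partial differential equations the closest work is that of Mazari, Nadin and Privat [11]; see also [2, 10]. Those papers use the second derivative of the cost, which may not exist here because $f$ and $g$ are only $C^1$. We use instead an oscillating perturbation with a feedback term, so that the comparison principle bounds the change of state. We have not seen this device used for this purpose.

Section 2 states the problem and the results. Section 3 treats the convexified problem, and Section 4 proves the theorems. The Appendix solves the state equation. Apart from basic Hilbert and Sobolev space theory, the only result quoted is interior $H^2$ regularity for the Laplacian.

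## 2. The control problem and the main results

Let $\Omega\subset\mathbb R^n$ be a bounded domain with smooth boundary $\Gamma$ and outer normal $\nu$. Fix $a<b$, and let $\mathcal U$ be the set of measurable functions $u:\Omega\to[a,b]$. Throughout we assume

**(S)** $f,g\in C^1(\mathbb R)$, $f'\le-r_1$ for some $r_1>0$, and $g'\le0$.

The state $y=y_u$ of $u\in\mathcal U$ is the weak solution in $H^1(\Omega)\cap L^\infty(\Omega)$ of

$$-\Delta y=f(y)+u\ \text{ in }\Omega,\qquad \partial_\nu y=g(y)\ \text{ on }\Gamma. \tag{1}$$

It exists and is unique by Proposition 1 below. Given constants $A,B,C$, we consider the following problem.

**(P)** Minimize over $u\in\mathcal U$ the functional

$$J(u)=\int_\Omega (Ay_u^2+By_uu+Cu^2). \tag{2}$$

Let $\xi$ and $\eta$ be the states of the constant controls $a$ and $b$. Put $l_1=\operatorname{ess\,inf}\xi$, $l_2=\operatorname{ess\,sup}\eta$, and

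$$P(y,u)=2Ay+Bu,\qquad Q(y,u)=2Ay+Bf(y)+2Bu. \tag{3}$$

**Theorem 2.1.** *Assume (S) and $C<0$. Suppose that either*

*(a) $B<0$, or*

*(b) $B>0$, and one of the two chains*

$$P\le0\le Q,\qquad\qquad Q\le0\le P \tag{4}$$

*holds throughout $[l_1,l_2]\times[a,b]$.*

*Then (P) has an optimal control, and every optimal control takes only the values $a$ and $b$ almost everywhere.*

In [9] it is assumed in addition that $f(0)>0$, $g(0)>0$, and that $f,g$ grow at most polynomially. The table lists the cases of Theorem 2.1 of [9] as 1(i)–1(iv), and those of Theorem 2.2 of [9] as 2(i)–2(iv).

| Case | Controls | Signs | Inequality |
|---|---|---|---|
| 1(i) | $a\ge0$ | $A<0<B$ | $\frac{-Bf(l_2)-2Ba}{2l_2}\le A\le\frac{-Bb}{2l_1}$ |
| 1(ii) | $a\ge0$ | $B<0<A$ | $A\ge\frac{-Bb}{l_1}$ |
| 1(iii) | $b\le0$ | $A<0<B$ | $\frac{-Bb}{2l_1}\le A\le\frac{-Ba}{l_2}$ |
| 1(iv) | $b\le0$ | $B<0<A$ | $\frac{-Ba}{2l_2}\le A\le\frac{-Bf(l_1)-2Bb}{2l_1}$ |
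| 2(i) | $a\ge0$ | $A,B>0$ | $A\le\frac{-Bf(l_1)-2Bb}{2l_2}$ |
| 2(ii) | $a\ge0$ | $A,B<0$ | $A\ge\frac{-Bf(l_1)-2Bb}{2l_2}$ |
| 2(iii) | $b\le0$ | $A,B>0$ | $A\le\frac{-Bf(l_2)-2Ba}{2l_1}$ |
| 2(iv) | $b\le0$ | $A,B<0$ | $A\ge\frac{-Bf(l_2)-2Ba}{2l_1}$ |

**Theorem 2.2.** *Assume (S), $f(0)>0$, $g(0)>0$ and $C<0$. Then (P) has an optimal control in each of the cases 1(i), 1(ii), 1(iv), 2(i), 2(ii) and 2(iv). The same holds in cases 1(iii) and 2(iii) if also $l_2<0$.*

**Theorem 2.3.** *For every $\Omega$ and each of the cases 1(iii) and 2(iii), there are data satisfying all the hypotheses of that case in [9] for which (P) has no optimal control.*

**Remark 1.** One might read the two cases (iii) with the tacit assumption that the states are negative, which is why Theorem 2.2 includes $l_2<0$. That reading makes them true but empty; see Remark 3. For $B>0$ and $b\le0$ they should be replaced by Theorem 2.1(b), which does not restrict the signs of $a$ and $b$.

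## 3. Existence and first-order condition for the convexified problem

We need a slightly more general equation than (1). For $\mu,h\in L^\infty(\Omega)$ with $\mu\ge0$, consider

$$-\Delta y+\mu y=f(y)+h\ \text{ in }\Omega,\qquad\partial_\nu y=g(y)\ \text{ on }\Gamma. \tag{5}$$

A function $y\in H^1(\Omega)\cap L^\infty(\Omega)$ is a *subsolution* if

$$\int_\Omega\nabla y\cdot\nabla z+\int_\Omega(\mu y-f(y)-h)z-\int_\Gamma g(y)z\le0\qquad\text{for all }0\le z\in H^1(\Omega).$$

It is a *supersolution* if the reverse inequality holds, and a *solution* if it is both. The following is proved in the Appendix.

**Proposition 1.** *Under (S), problem (5) has exactly one solution, and every subsolution lies below every supersolution.*

In particular $l_1\le\xi\le y_u\le\eta\le l_2$ for all $u\in\mathcal U$. For two controls $\bar u,u\in\mathcal U$ we write

$$\bar y=y_{\bar u},\qquad v=u-\bar u,\qquad w=y_u-\bar y.$$

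Subtracting the state equations gives

$$-\Delta w=f(\bar y+w)-f(\bar y)+v,\qquad\partial_\nu w=g(\bar y+w)-g(\bar y). \tag{6}$$

We have

$$\int_\Omega(|\nabla w|^2+r_1w^2)\le\int_\Omega wv,\qquad\quad \|w\|_\infty\le\frac{\|v\|_\infty}{r_1}. \tag{7}$$

The first estimate follows by testing (6) with $w$. The second holds because $\bar y\pm\|v\|_\infty/r_1$ are a supersolution and a subsolution of (1).

From now on $C<0$. Define the convexified cost

$$I(u)=\int_\Omega\big(Ay_u^2+By_uu+C((a+b)u-ab)\big).$$

Then

$$J(u)-I(u)=|C|\int_\Omega(u-a)(b-u)\ge0, \tag{8}$$

with equality exactly when $u$ is *bang-bang*, that is, $u\in\{a,b\}$ almost everywhere.

**Lemma 3.1.** *The functional $I$ is sequentially continuous on $\mathcal U$ for the weak topology of $L^2(\Omega)$, and it attains its minimum.*

*Proof.* Let $u_j\rightharpoonup\bar u$, with differences $v_j,w_j$ as above. By (7), $(w_j)$ is bounded in $H^1$, hence precompact in $L^2$. Since $v_j\rightharpoonup0$, we get $\int_\Omega w_jv_j\to0$, and (7) gives $w_j\to0$ in $L^2$. Thus $I(u_j)\to I(\bar u)$. Finally, $\mathcal U$ is weakly sequentially compact. ∎

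For $\bar u\in\mathcal U$, the Lax–Milgram theorem gives a unique $\psi\in H^1(\Omega)$ with

$$-\Delta\psi=f'(\bar y)\psi-P(\bar y,\bar u),\qquad\partial_\nu\psi=g'(\bar y)\psi. \tag{9}$$

Put $\varphi=B\bar y+C(a+b)-\psi$.

**Lemma 3.2.** *For all $u\in\mathcal U$,*

$$I(u)-I(\bar u)=\int_\Omega\varphi v+B\int_\Omega wv+\rho(w), \tag{10}$$

*where*

$$\rho(w)=A\int_\Omega w^2-\int_\Omega\psi\,[f(\bar y+w)-f(\bar y)-f'(\bar y)w]-\int_\Gamma\psi\,[g(\bar y+w)-g(\bar y)-g'(\bar y)w].$$

*Moreover $\rho(w)=o(\|w\|_\infty)$ as $\|w\|_\infty\to0$. If $\bar u$ minimizes $I$ and $\delta>0$, then $\varphi=0$ almost everywhere on*

$$E=\{a+2\delta\le\bar u\le b-2\delta\}. \tag{11}$$

*Proof.* Expanding the integrand gives

$$I(u)-I(\bar u)=\int_\Omega\big(P(\bar y,\bar u)w+(B\bar y+C(a+b))v+Bwv+Aw^2\big).$$

Test (9) with $w$, test (6) with $\psi$, and subtract. Substituting the resulting expression for $\int_\Omega P(\bar y,\bar u)w$ gives (10).

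Both square brackets in $\rho$ are $o(\|w\|_\infty)$ uniformly, because $f'$ and $g'$ are uniformly continuous on bounded sets. Since $\psi$ is integrable on $\Omega$ and on $\Gamma$, the estimate for $\rho$ follows.

If $\bar u$ is a minimizer, take $v=-t\mathbf 1_E\operatorname{sgn}\varphi$ with $0<t\le2\delta$. By (7) and (10), $0\le-t\int_E|\varphi|+o(t)$ as $t\to0$. Hence $\int_E|\varphi|=0$. ∎

## 4. Proofs of the main results

*Proof of Theorem 2.1.* By Lemma 3.1 and (8), it suffices to show that every minimizer $\bar u$ of $I$ is bang-bang. Indeed, then $J(\bar u)=I(\bar u)\le I(u)\le J(u)$ for all $u$, and every minimizer of $J$ also minimizes $I$. So fix $\delta>0$ and let $E$ be the set (11). We prove that $|E|=0$.

**Case (a).** For $k\in\mathbb N$ put $s_k(x)=\sin kx_1$. By Proposition 1 there is a solution $y_k$ of

$$-\Delta y_k+k^2\mathbf 1_E(y_k-\bar y)=f(y_k)+\bar u+\delta\mathbf 1_Es_k,\qquad\partial_\nu y_k=g(y_k).$$

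Since $|s_k|\le1$ and $f,g$ are nonincreasing, $\bar y\pm\delta k^{-2}$ are a supersolution and a subsolution of this problem. Hence $w_k=y_k-\bar y$ and $v_k=\mathbf 1_E(\delta s_k-k^2w_k)$ satisfy

$$|w_k|\le\delta k^{-2},\qquad|v_k|\le2\delta\mathbf 1_E. \tag{12}$$

Thus $\bar u+v_k\in\mathcal U$, and its state is $y_k$. As $\varphi v_k=0$, minimality and (10) give $0\le B\int_\Omega w_kv_k+o(k^{-2})$. Since $B<0$, it follows from (7) that

$$k\|\nabla w_k\|_{L^2}\to0. \tag{13}$$

Let $\chi\in C_c^\infty(\Omega)$. Test (6) with $\chi s_k$, test $-\Delta s_k=k^2s_k$ with $\chi w_k$, and add:

$$\int_\Omega\chi s_k(v_k+k^2w_k)=\int_\Omega\Big(\nabla w_k\cdot\nabla(\chi s_k)+\nabla s_k\cdot\nabla(\chi w_k)-\chi s_k\,[f(y_k)-f(\bar y)]\Big).$$

The right side tends to $0$ by (12), (13) and $|\nabla s_k|\le k$. Since $|s_k(v_k+k^2w_k)|\le3\delta$, density shows that the left side tends to $0$ for every $\chi\in L^1(\Omega)$. For $\chi=\mathbf 1_E$ it equals $\delta\int_E\sin^2kx_1$, which tends to $\delta|E|/2$ by the Riemann–Lebesgue lemma. Therefore $|E|=0$.

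**Case (b).** By (1) and (9),

$$-\Delta\varphi=Q(\bar y,\bar u)-f'(\bar y)\psi\in L^2(\Omega). \tag{14}$$

A function in $H^1(\Omega)$ whose Laplacian is in $L^2(\Omega)$ belongs to $H^2_{\rm loc}(\Omega)$ [3, Theorem 8.8], so $\varphi\in H^2_{\rm loc}(\Omega)$.

Recall Stampacchia's observation [5] that $\nabla z=0$ almost everywhere on $\{z=0\}$ for $z\in H^1_{\rm loc}$. It holds because, as $\varepsilon\to0$, the function $\varepsilon\arctan(z/\varepsilon)$ tends to $0$ uniformly while its gradient tends to $\mathbf 1_{\{z=0\}}\nabla z$ in $L^2_{\rm loc}$. Apply this to $\varphi$, which vanishes on $E$, and then to each $\partial_i\varphi$. We obtain $\Delta\varphi=0$ almost everywhere on $E$.

Suppose that $P\le0\le Q$. Testing (9) with $\max(-\psi,0)$ gives $\psi\ge0$, so $-f'(\bar y)\psi\ge0$. On $E$ we also have $Q(\bar y,\bar u)\ge Q(\bar y,a)+4B\delta>0$. Hence (14) is strictly positive on $E$.

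If instead $Q\le0\le P$, then $\psi\le0$, and $Q(\bar y,\bar u)\le Q(\bar y,b)-4B\delta<0$ on $E$. Hence (14) is strictly negative on $E$. In either case $|E|=0$. ∎

*Proof of Theorem 2.2.* Cases 1(ii), 1(iv), 2(ii) and 2(iv) have $B<0$, so Theorem 2.1(a) applies.

In the other cases $B>0$, and we verify (4). If $a\ge0$, a small positive constant is a subsolution of the equation for $\xi$, because $f(0),g(0)>0$. So $0<l_1\le l_2$ in the cases (i), while $l_1\le l_2<0$ in the cases (iii) by hypothesis. Clear the denominators in the table and use that $f$ decreases. On $[l_1,l_2]\times[a,b]$ this gives:

- 1(i): $P\le2Al_1+Bb\le0$ and $Q\ge2Al_2+Bf(l_2)+2Ba\ge0$.
- 2(i): $P\ge0$ and $Q\le2Al_2+Bf(l_1)+2Bb\le0$.
- 1(iii): $P\le2Al_1+Bb\le0$ and $Q\ge2(Al_2+Ba)+Bf(l_2)\ge0$.
- 2(iii): $P\le0$ and $Q\ge2Al_1+Bf(l_2)+2Ba\ge0$.

Theorem 2.1(b) completes the proof. ∎

*Proof of Theorem 2.3.* Let $\varepsilon>0$ be small, and take

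$$f(y)=8-y,\qquad g(y)=\varepsilon\big((1-y)^+\big)^2,\qquad b=-1,\qquad B=1.$$

These functions satisfy the assumptions of [9], and $\eta\equiv7=l_2$.

For 2(iii), take $(a,A,C)=(-7,\tfrac14,-\tfrac38)$. Then $\xi\equiv1$, and the required inequality reads $\frac14\le\frac{13}2$.

For 1(iii), take $(a,A,C)=(-9,-\tfrac14,-\tfrac12)$. The constant $-1$ is a subsolution, so $\xi\ge-1$. Integrating the equation gives $\int_\Omega(\xi+1)=\int_\Gamma g(\xi)\le4\varepsilon|\Gamma|<|\Omega|$. Hence $-1\le l_1<0$, and the required inequality $\frac1{2l_1}\le-\frac14\le\frac97$ holds.

In both examples, the control $\bar u\equiv-6$ has $\bar y\equiv2$, $\psi\equiv6-4A\in\{5,7\}$ and $\varphi\equiv0$. Since $0\le g(2+w)\le\varepsilon w^2$, formulas (10) and (7) give

$$I(u)-I(\bar u)\ge\int_\Omega\Big(|\nabla w|^2+\tfrac34w^2\Big)-7\varepsilon\int_\Gamma w^2.$$

For small $\varepsilon$, the trace inequality makes the right side positive whenever $u\ne\bar u$. Together with (8) and $a<\bar u<b$, this shows that $J(u)>I(\bar u)$ for every $u\in\mathcal U$, including $u=\bar u$.

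Now let $\omega$ be a periodic function with values in $\{a,b\}$ and mean $-6$, and put $u_j(x)=\omega(jx_1)$. Then $u_j\rightharpoonup\bar u$, so $J(u_j)=I(u_j)\to I(\bar u)$ by Lemma 3.1. Thus $\inf J=I(\bar u)$, and the infimum is not attained. ∎

**Remark 2.** First-order conditions alone do not exclude intermediate control values in case 1(ii). Take $f(y)=1-y$, $g(y)=((1-y)^+)^2$, $[a,b]=[0,2]$ and $(A,B,C)=(2,-1,-\frac52)$. Then $l_1=1$ and 1(ii) holds. However, $\bar u\equiv1$ has $\bar y\equiv2$, $\psi\equiv-7$ and $\varphi\equiv0$. The measure giving mass $\frac12$ to each of $0$ and $2$ therefore satisfies the maximum principle of [9]. So the argument written there for 1(i) does not carry over, and a further step such as Case (a) is needed.

**Remark 3.** Under the assumptions of Theorem 2.2, no data with $l_2<0$ satisfy 1(iii) or 2(iii). Case 1(iii) would give $0\le Al_2+Ba<2Al_1+Bb\le0$. In case 2(iii) we must have $f(l_1)+a\le0$, since otherwise a constant slightly larger than $l_1$ would be a subsolution of the equation for $\xi$. Then $f(l_2)+2a<0$, and the inequality in 2(iii) forces $A<0$.

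## Appendix

*Proof of Proposition 1.* Let $y_1$ be a subsolution and $y_2$ a supersolution. Test both inequalities with $z=(y_1-y_2)^+$ and subtract. By (S), $\int_\Omega(|\nabla z|^2+r_1z^2)\le0$, so $y_1\le y_2$. This also proves uniqueness. If $f$ and $g$ are globally Lipschitz, the argument applies to unbounded $H^1$ functions as well.

For existence, choose $\theta\in C^2(\overline\Omega)$ with $\theta\ge0$ and $\partial_\nu\theta\ge|g(0)|$. A multiple of a defining function of $\Omega$, plus a constant, will do. Put

$$Y=\theta+\frac{\|\Delta\theta\|_\infty+|f(0)|+\|h\|_\infty}{r_1}.$$

By (S), $Y$ is a supersolution and $-Y$ is a subsolution of (5).

Outside $[-\max Y,\max Y]$, replace $f$ and $g$ by their tangent lines at the endpoints. The modified functions are globally Lipschitz and satisfy (S). Their primitives $F,G$ vanishing at $0$ are concave, with $F(t)\le f(0)t-r_1t^2/2$ and $G(t)\le g(0)t$. Hence

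$$y\mapsto\int_\Omega\Big(\tfrac12|\nabla y|^2+\tfrac12\mu y^2-F(y)-hy\Big)-\int_\Gamma G(y)$$

is continuous, convex and coercive on $H^1(\Omega)$. It has a minimizer $y$, which solves the modified problem. Comparison gives $|y|\le Y$, so $y$ solves (5). ∎
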